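# Length Generalization Beyond the Min-Degree Bias: ReLU Networks Learn Long Parities from Short Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies length generalization on parity in the *generalization on the unseen (GOTU)* setting. The min-degree bias, proved for random features and linear networks, predicts that a network trained on short strings fails on long ones. We prove that feature learning can overturn this prediction. We train a fully connected two-layer ReLU network on $\ell$-bit strings placed at a random offset in a padded input, and we determine the learned function on the whole input space. (1) With blank padding, gradient descent on a wide network with small Gaussian initialization learns to classify almost all strings of length about $2^{\ell/2}$. (2) With $+1$ padding, every minimizer of the loss with weight decay generalizes up to length $\frac{\pi^2}{16}\ell^2/\ln\ell$, and this threshold is sharp. Rotation-invariant kernels in the first case, and the min-degree interpolator in the second, are at chance once the length is $\omega(\ell)$. Finally, a curriculum on the offsets achieves the exponential range with polynomial width and time, so that the parity of $d$ bits is learned from strings of $O(\log d)$ bits.

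## 1 Introduction

A basic test of whether a model has learned a rule is to run it on inputs longer than those it was trained on. Parity is the standard example, and networks are known to do poorly on it (Anil et al., 2022). The known remedies build the structure of the task into the learner, through recurrence, periodic activations or a scratchpad.

Abbe, Bengio, Lotfi and Rizk (2024a) proposed an explanation for this failure. They showed that several models complete the unseen part of the Boolean cube with the interpolator of minimal degree-profile. On short strings, parity agrees with a polynomial of low degree, so a learner with this bias cannot extrapolate. Their theorems concern random features and linear networks. For nonlinear networks that learn their features, they observed that the bias is only partial, and what such networks compute on the unseen was left open.

We answer this question for parity on short strings with random offsets. The network has separate weights for every position and receives only the final label. Training nevertheless makes its weights periodic, and the resulting function has the sign of parity far beyond the training length.

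### 1.1 Our Main Contributions

1. We identify an explicit function, the *folded interpolator*, as the solution learned on the unseen. Every global minimizer under weight decay computes a positive multiple of it (Theorem 1). With blank padding, so does unregularized gradient descent on both layers, in the limit of large width and small initialization (Theorem 2).

2. We determine how far this function generalizes, and compare it with the min-degree interpolator and with kernels (Theorems 3 and 4, Proposition 5). For training length $\ell$, the lengths reached with accuracy $1-o(1)$ are as follows.

| Padding | Baseline | Two-layer ReLU network |
|---|---|---|
| Blank | $O(\ell)$ for rotation-invariant kernels | $2^{\Theta(\ell)}$ |
| $+1$ | $O(\ell)$ for the min-degree interpolator | $(1+o(1))\frac{\pi^2}{16}\frac{\ell^2}{\ln\ell}$ |

3. We give a gradient algorithm, *Offset-Curriculum*, that learns the parity of $d$ bits from strings of $O(\log d)$ bits, with width and running time polynomial in $d$ (Theorem 6).

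To our knowledge, these are the first proofs of length generalization on parity for a fully connected ReLU network. Complete proofs are in Appendix A.

## 2 Generalization on Unseen Lengths

Throughout, the training length $\ell\ge2$ is even, the input length is $d\ge\ell$, and $N=\lfloor d/\ell\rfloor$. For $x\in\{0,\pm1\}^n$, the parity $\chi(x)$ is the product of the nonzero entries of $x$.

**Definition 1 (Padded parity).** A *window* is a set of $\ell$ consecutive positions. We use either the $d-\ell+1$ *linear* windows of $[d]$ or, when $\ell$ divides $d$, the $d$ *cyclic* windows. A sample $x$ from the training distribution $\mathcal D$ is obtained by choosing a window uniformly, filling it with uniform $\pm1$ bits, and setting all other entries to $p$. Its label is $\chi(x)$. We call $p=0$ *blank padding* and $p=1$ *identity padding*. The accuracy of a function $g$ at length $d$ is
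$$\mathrm{Acc}(g)=\mathbb P_{x\sim\{\pm1\}^d}\big[\chi(x)g(x)>0\big].$$

With identity padding, this is a GOTU problem on the Boolean cube, and the seen domain lies in the Hamming ball of radius $\ell$ around $\mathbf 1$. With blank padding and $d>\ell$, every test input is unseen. Random offsets are a common way to expose all positions during training (Kiyono et al., 2021; X. Huang et al., 2025).

**Definition 2 (Network).** With $\sigma(t)=\max(t,0)$ and the convention $\sigma'(0)=0$, the network of width $m$ is
$$f_{\rm NN}(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle+b_j).$$
Its square loss is $\mathcal L=\frac12\mathbb E_{\mathcal D}(f_{\rm NN}-\chi)^2$.

## 3 Results

### 3.1 Preliminaries

**Min-degree interpolator.** Write $\chi_T(x)=\prod_{i\in T}x_i$ and $g=\sum_T\hat g(T)\chi_T$. The degree-profile of $g$ lists the masses $\sum_{|T|=k}\hat g(T)^2$ for $k=d,\dots,0$. The *min-degree (MD) interpolator* $f_{\rm MD}$ minimizes this list lexicographically among functions that fit the seen data (Abbe et al., 2024a).

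**Constants.** We set
$$c=2^{1-\ell}\binom{\ell-2}{\ell/2-1},\qquad \kappa=(-1)^{\ell/2-1},\qquad \gamma=\frac c{\sqrt d}.$$
Standard binomial estimates give $1/(3\sqrt\ell)\le c\le 1/2$. For functions, $\|\cdot\|_\infty$ is the maximum over $\{0,\pm1\}^d$.

**Definition 3 (Folded interpolator).** The *fold* $y(x)\in\mathbb R^\ell$ of $x\in\mathbb R^d$ is given by
$$y_r(x)=p+\sum_{i\equiv r\ (\mathrm{mod}\ \ell)}(x_i-p).$$
The folded interpolator is
$$f^*(x)=F(y(x)),\qquad F(y)=\frac\kappa c\,\mathbb E_{u\sim\{\pm1\}^\ell}\big[\chi(u)\,\sigma(\langle u,y\rangle)\big].$$

The fold of a training input is a rotation of its $\ell$ bits, and $F=\chi$ on $\{\pm1\}^\ell$ by Lemma 8. Hence $f^*$ fits the training data.

### 3.2 Main Theoretical Results

#### 3.2.1 Result Preview from an Example

Take identity padding and $d=\ell+1$. There are two windows, and the unseen domain is $\{x_1=x_d=-1\}$. The MD interpolator is $(x_1+x_d-1)x_2\cdots x_\ell$, which equals $-3\chi$ on the unseen. The folded interpolator equals $(1-4/\ell)\chi$ there (Appendix A.2). Thus, on the whole cube,
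$$f^*=\Big(1-\frac1\ell\Big)\chi+\frac1\ell f_{\rm MD}.$$
In the terminology of Abbe et al. (2024a), the leakage is exactly $1-1/\ell$. For $\ell\ge6$, the function $f^*$ has the correct sign at every unseen point, while $f_{\rm MD}$ has the wrong sign at all of them.

#### 3.2.2 Results for Weight Decay

**Theorem 1.** *Consider either padding and either family of windows. If $m\ge2^\ell$ and $0<\lambda<\gamma$, then*
$$J=\mathcal L+\frac\lambda{2m}\sum_{j=1}^m\big(a_j^2+\|w_j\|^2\big)$$
*attains its minimum, and every minimizer satisfies $f_{\rm NN}=(1-\lambda/\gamma)f^*$ on all of $\mathbb R^d$.*

*Proof Sketch.* On one window, the correlation of a neuron with parity is at most $c$ times its smallest weight in absolute value. An optimal neuron therefore has weights of equal magnitude. Its correlations must also have the same sign on all windows. Comparing neighboring windows forces $w_{i+\ell}=w_i$.

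**Remark 1 (Sparse regime).** The minimizers are unchanged if any number of irrelevant uniform bits is appended to the input (Appendix A.2). The example above thus persists in the sparse regime, where the random features models of Abbe et al. (2024a) converge to $f_{\rm MD}$.

**Remark 2 (Biases).** With blank padding the optimal biases vanish, so they may be penalized too. The network has no output bias. An unpenalized one would break uniqueness, because $\mathbb E_u\sigma(\langle u,y(x)\rangle)$ is constant on the training set.

#### 3.2.3 Results for Gradient Descent

The same function is selected without any regularization.

**Theorem 2.** *Consider blank padding and cyclic windows. Initialize all parameters i.i.d. $\mathcal N(0,\alpha^2)$, and train all of them by gradient descent on $\mathcal L$ with step size $\eta m$. Fix $\ell$, $d$ and $\varepsilon>0$. For all sufficiently small $\alpha,\eta>0$ there is $k_0$ such that, for each $k\ge k_0$, the network after $k$ steps satisfies*
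$$\lim_{m\to\infty}\mathbb P\big[\|f_{\rm NN}-f^*\|_\infty\le\varepsilon\big]=1 .$$

*Proof Sketch.* At infinite width, the symmetries of the data keep the residual proportional to $\chi$. Each neuron then performs gradient ascent on its own correlation with parity. Neurons that come close to an optimal direction stay close to it and grow faster than the others. For small $\alpha$, they carry almost all of the norm by the time the data are fitted.

## 4 Length Generalization

On a long string the fold is far from $\{\pm1\}^\ell$, and the training data put no constraint on $F$ there. The next two theorems show that $F$ still has the right sign.

**Theorem 3 (Exponential range).** *Consider blank padding and $d=N\ell$ with $N$ odd.*

*(i) For uniform $x\in\{\pm1\}^d$,*
$$\mathbb P\Big[\chi(x)f^*(x)\ge\frac1{16\sqrt d}\Big]\ge1-O\Big(\frac1\ell+\frac{d}{2^{\ell/2}\sqrt\ell}\Big).$$
*In particular, $\mathrm{Acc}(f^*)=1-O(\ell^{-1/2})$ whenever $d\le2^{\ell/2}$.*

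*(ii) $\mathrm{Acc}(f^*)\le\frac12+O(2^\ell/\sqrt N)$.*

By the margin in (i), the accuracy guarantee passes to the trained network of Theorem 2. A string of another length can be completed to an odd multiple of $\ell$ by appending at most $2\ell$ random bits with product $+1$. This at most doubles the error.

**Theorem 4 (Sharp threshold on the Boolean cube).** *Consider identity padding, fix $\varepsilon\in(0,1)$, and let $d^*=\frac{\pi^2}{16}\frac{\ell^2}{\ln\ell}$. As $\ell\to\infty$,*
$$\mathrm{Acc}(f^*)\to\begin{cases}1&\text{if }\ \ell\le d\le(1-\varepsilon)d^*,\\[2pt] 1/2&\text{if }\ d\ge(1+\varepsilon)d^*.\end{cases}$$

*Proof Sketch.* When all $y_r$ are odd, $F(y)$ is a positive multiple of
$$\int_0^{\pi/2}\frac{\prod_r\sin(\xi y_r)}{\sin^2\xi}\,d\xi.$$
The integrand has a peak at $\xi=\pi/2$, whose sign is the parity of the entire input. With blank padding, the rest of the integral is exponentially small in $\ell$, up to a factor $\sqrt N$. With identity padding, the $y_r$ concentrate near $-N$, which creates a second peak at $\xi=\pi/(2N)$. Its relative weight is about $N^2e^{-\pi^2\ell/(8N)}$, and the threshold is where this weight crosses 1.

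For comparison, call a function on $\{\pm1\}^d$ *local* if it is a sum of functions that each depend on a single window.

**Proposition 5.** *Every local function has accuracy at most $\frac12+\frac1{2\sqrt N}$. With identity padding, $f_{\rm MD}$ is local. With blank padding, so is every kernel predictor $\sum_{x'\text{ seen}}\beta_{x'}\mathsf K(\cdot,x')$ whose kernel depends only on $\|x\|$, $\|x'\|$ and $\langle x,x'\rangle$.*

This class includes the infinite-width random features and neural tangent kernels of fully connected networks with Gaussian weights, at any depth.

## 5 Curriculum Learning

Theorem 2 relies on a rare event: some neurons must start near a periodic direction. If the offsets are introduced one at a time, every neuron builds such a direction for itself. Let $\mathcal D_n$ be the training distribution with blank padding and the linear windows inside $[n]$. Let $\mathcal L_n=-m\,\mathbb E_{\mathcal D_n}[\chi f_{\rm NN}]$ be the scaled correlation loss.

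> **Algorithm 1 (Offset-Curriculum)**
>
> **Input:** width $m$, step size $\eta$, stage length $K$.
>
> 1. Initialize the entries of each $w_j$ i.i.d. uniform in $\{\pm1\}$, and set $a_j=b_j=0$.
> 2. Update the output weights by one gradient step of size $1/c$ on $\mathcal L_\ell$.
> 3. For $n=\ell,\dots,d$, update the hidden layer by $K$ gradient steps of size $\eta$ on $\mathcal L_n+\frac12\sum_j(\|w_j\|^2+b_j^2)$.

All stages use strings of length $\ell$.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for $\varepsilon\in(0,1)$. If*
$$m\ge Cd^4/\varepsilon^2,\qquad \eta\le\varepsilon^2/(Cd^6),\qquad K\ge C\eta^{-1}\ln(d/\varepsilon),$$
*then with probability at least $1-e^{-d}$ the output of Algorithm 1 satisfies $\|f_{\rm NN}/\beta-f^*\|_\infty\le\varepsilon$ for some $\beta>0$.*

*Proof Sketch.* By the time position $n$ enters, weight decay has almost erased its initial weight. The newest window then pulls $w_n$ toward $w_{n-\ell}$. The correlation is concave around this entire path, so errors are never amplified.

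For instance, let $d$ be the largest odd multiple of $\ell$ below $2^{\ell/2}$, and take $\varepsilon=1/(32\sqrt d)$. By Theorems 3 and 6, a network of width $O(d^5)$ reaches accuracy $1-o(1)$ on $d$-bit parity in $O(d^8\log d)$ steps. Its training set consists of $O(d^3)$ strings of about $2\log_2d$ bits.

## 6 Related Literature

The GOTU setting and the min-degree bias are due to Abbe et al. (2024a). Pushkin et al. (2024) study this bias for random features on non-Boolean inputs. On Boolean functions of five bits, Daga and Ramu (2026) find empirically that a minimum-norm rule predicts held-out answers better than the min-degree rule.

Length generalization on parity and related tasks has been obtained with scratchpads (Abbe et al., 2024b; Y. Huang et al., 2025), recurrent networks (van Rossem and Saxe, 2025) and sine activations (T. Huang and Li, 2025). The last work also shows that bias-free two-layer ReLU networks with position-independent embeddings cannot compute modular addition exactly at two incongruent lengths. Our networks have position-dependent weights, and the sharing between positions is learned.

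The closest technical work concerns parity at a fixed length. Ardeshir et al. (2023) show that the minimal norm of a two-layer ReLU network for $\ell$-bit parity is $\Theta(\ell)$. They average over sign vectors and bound the correlation of one neuron, and Lemma 8(a) is a sharp form of their bound. Lemma 7 uses the antichain argument of Erdős (1945), and also follows from the bound of Björner and Kalai (1988) on Euler characteristics. Building on Abbe and Boix-Adserà (2022), Abbe et al. (2025) learn the full parity from full-length inputs with one gradient step from Rademacher weights. Steps 1 and 2 of Algorithm 1 apply their procedure to the first window, and $F$ is its infinite-width output up to scale. These works do not consider longer inputs.

Reducing a norm minimization problem to one neuron is the approach of Morwani et al. (2024), who treat polynomial activations. The proof of Theorem 2 draws on the preservation of symmetries in wide networks (Hajjar and Chizat, 2022) and on the alignment of neurons at small initialization (Maennel et al., 2018). Earlier curricula for parity use biased or sparse inputs before uniform ones (Cornacchia and Mossel, 2023; Abbe et al., 2023, 2024a).

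## 7 Conclusions and Future Directions

We have shown that the min-degree bias is not a general obstruction to length generalization. On the same data, a fully connected network fails at length $\omega(\ell)$ in the kernel regime and reaches length $2^{\Theta(\ell)}$ when it learns features. The padding symbol alone changes the range from exponential to nearly quadratic.

Our guarantees concern the sign of the output on uniformly random strings, for even training lengths. Theorem 2 gives no useful bound on the width, and Theorem 6 trains the layers separately. For identity padding, we characterize the minimizers but do not analyze a training algorithm. Natural next steps are to treat the full Hamming ball as the seen domain, sums over other groups, and deeper networks.

## Appendix A. Proofs

We write $v=(w,b)$, $\tilde x=(x,1)$ and $L=\sqrt{\ell+1}$. The symbol $\odot$ denotes the entrywise product. A vector $u\in\{\pm1\}^\ell$ is extended periodically when it multiplies a vector in $\mathbb R^d$.

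### A.1 Correlation of a Neuron with Parity

**Lemma 7.** *For $w\in\mathbb R^n$, $t\in\mathbb R$ and uniform $s\in\{\pm1\}^n$,*
$$\big|\mathbb E[\chi(s)\mathbb 1\{\langle w,s\rangle>t\}]\big|\le2^{-n}\binom{n-1}{\lfloor(n-1)/2\rfloor}\le\frac1{2\sqrt n}.$$

*Proof.* We may assume $0\le w_1\le w_i$ for all $i$. Let primes denote removal of the first coordinate. Averaging over $s_1$ leaves $\frac12\mathbb E[\chi(s')\mathbb 1\{t-w_1<\langle w',s'\rangle\le t+w_1\}]$. Raising a coordinate of $s'$ increases $\langle w',s'\rangle$ by at least $2w_1$, so the points counted form an antichain. Sperner's theorem gives the first inequality. The second is a standard binomial estimate. ∎

For $w\in\mathbb R^\ell$, define
$$\psi(w,b)=\kappa\,\mathbb E_{s\sim\{\pm1\}^\ell}[\chi(s)\sigma(\langle w,s\rangle+b)].$$
This function is symmetric in the coordinates of $w$. It satisfies $\psi(u\odot w,b)=\chi(u)\psi(w,b)$ and $F(y)=\psi(y,0)/c$.

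**Lemma 8.**

*(a) $|\psi(w,b)|\le c\min_i|w_i|$.*

*(b) Let $h>0$. Then $\psi((z,h,\dots,h),0)=cz$ for $0\le z\le h$, and $|\psi(h\mathbf 1,b)|<ch$ for $b\ne0$.*

*(c) Let $\mathcal C$ be the open convex cone of all $(w,b)$ with $\|w-h\mathbf 1\|_1+|b|<2h$ for some $h>0$. On $\mathcal C$, the function $\psi$ is concave, $\nabla\psi$ is a supergradient, and $\psi\le c\min_iw_i$.*

*Proof.* Averaging over $s_1$ gives
$$\psi(w,b)=\frac\kappa2\int_{-w_1}^{w_1}\mathbb E\big[\chi(s')\mathbb 1\{\langle w',s'\rangle+b+t>0\}\big]\,dt.\tag{1}$$
Lemma 7 with $n=\ell-1$ bounds the integrand by $c$ in absolute value. This proves (a).

For (b), scale to $h=1$. When $w'=\mathbf 1$, the integrand equals
$$2^{1-\ell}\sum_{k\le j}(-1)^k\binom{\ell-1}k=2^{1-\ell}(-1)^j\binom{\ell-2}j,\tag{2}$$
where $j$ is the largest integer strictly below $(\ell-1+b+t)/2$. This equals $\kappa c$ for $b+t\in(-1,1]$ and is strictly smaller in absolute value otherwise. Both claims follow.

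For (c), note that on $\mathcal C$ the sign of $\langle w,s\rangle+b$ is that of $\sum_is_i$ whenever this sum is nonzero. These terms of $\psi$ are linear. The other terms have $\kappa\chi(s)=-1$ and are concave. Finally, by (a) and (b), the concave function $\psi-cw_i$ has a local maximum of value 0 at $(\mathbf 1,0)$. It is therefore nonpositive on $\mathcal C$. ∎

Let $\Phi(v)=\mathbb E_{\mathcal D}[\chi(x)\sigma(\langle w,x\rangle+b)]$.

**Lemma 9.** *We have $|\Phi(v)|\le c\|w\|_1/d\le\gamma\|w\|$. For $w\ne0$, the equality $|\Phi(v)|=\gamma\|w\|$ holds if and only if*
$$\langle w,x\rangle+b=h\langle u,y(x)\rangle\quad\text{for all }x\in\mathbb R^d,$$
*for some $h>0$ and $u\in\{\pm1\}^\ell$. In that case $\Phi(v)$ has sign $\kappa\chi(u)$.*

*Proof.* A set $I\subseteq[d]$ contains at most $|I|$ cyclic windows and at most $(|I|-\ell+1)_+$ linear windows. In both cases this is at most a fraction $|I|/d$ of all windows. Applying this to the superlevel sets of $t\in\mathbb R^d$ gives
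$$\operatorname{avg}_W\min_{i\in W}t_i\le\frac1d\sum_it_i .\tag{3}$$
Moreover,
$$\Phi(v)=\kappa\operatorname{avg}_W\psi\Big(w_W,\ b+p\sum_{i\notin W}w_i\Big).$$
The bounds now follow from Lemma 8(a), (3) and Cauchy–Schwarz.

Equality requires all $|w_i|$ to equal some $h>0$. By Lemma 8(b), it then holds exactly when $b+p\sum_{i\notin W}w_i=0$ for every window $W$, and the sign of $\prod_{i\in W}w_i$ does not depend on $W$. The second condition says that $w_{i+\ell}=w_i$. The first then gives
$$\langle w,x\rangle+b=\sum_iw_i(x_i-p)+p\sum_{i\in W}w_i=h\langle u,y(x)\rangle,$$
where $hu=(w_1,\dots,w_\ell)$. Conversely, a neuron of this form satisfies both conditions. ∎

We also use the identity $|t|=\frac1\pi\int_{\mathbb R}(1-\cos\xi t)\,\xi^{-2}d\xi$. For nonempty $T\subseteq[\ell]$ of even size, it gives
$$\mathbb E_s\big[\chi_T(s)|\langle s,y\rangle|\big]=\frac{(-1)^{|T|/2-1}}\pi\int_{\mathbb R}\prod_{r\in T}\sin(\xi y_r)\prod_{r\notin T}\cos(\xi y_r)\,\frac{d\xi}{\xi^2}.\tag{4}$$

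### A.2 Proof for Weight Decay

*Proof of Theorem 1.* Let $\beta=\mathbb E_{\mathcal D}[\chi f_{\rm NN}]=\frac1m\sum_ja_j\Phi(v_j)$. Then
$$J=\frac{(1-\beta)^2}2+\frac{\lambda\beta}\gamma+\frac12\mathbb E_{\mathcal D}(f_{\rm NN}-\beta\chi)^2+\frac\lambda m\sum_j\Big(\frac{a_j^2+\|w_j\|^2}2-\frac{a_j\Phi(v_j)}\gamma\Big).$$
The sum of the first two terms is minimized only at $\beta=1-\lambda/\gamma$. All other terms are nonnegative, by Lemma 9. The $j$-th summand vanishes in exactly two cases: $a_j=0$ and $w_j=0$, or the neuron is as in Lemma 9 with $a_j=\kappa\chi(u)\|w_j\|$.

These conditions can be met simultaneously. Take one such neuron for each $u$, with a common $h$, and set the other neurons to zero. The network is then a positive multiple of $f^*$, and a suitable $h$ gives the required $\beta$.

Hence every minimizer meets all the conditions. So
$$f_{\rm NN}(x)-\beta f^*(x)=\sum_u\nu(u)\,\sigma(\langle u,y(x)\rangle)$$
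for some coefficients $\nu(u)$, and the right side vanishes for $y\in\{\pm1\}^\ell$. Separating its odd and even parts in $y$ gives
$$\sum_u\nu(u)\,u=0,\qquad\sum_u\nu(u)|\langle u,y\rangle|=0\quad\text{on }\{\pm1\}^\ell.$$
The second sum is the convolution of $\nu$ with $s\mapsto|\langle s,\mathbf 1\rangle|$ on the group $\{\pm1\}^\ell$. This function has positive mean. Its other Fourier coefficients of even degree are nonzero by (4), where the integrand is nonnegative because $\ell$ is even. Thus $\hat\nu$ vanishes in even degrees, which means that $\nu(-u)=-\nu(u)$. For every $y\in\mathbb R^\ell$, it follows that
$$\sum_u\nu(u)\sigma(\langle u,y\rangle)=\tfrac12\Big\langle\sum_u\nu(u)u,\ y\Big\rangle=0.\qquad∎$$

For Remark 1, conditioning on the extra bits only shifts the bias. So $|\Phi|\le\gamma\|w_{[d]}\|$, and the summands above vanish only if the extra weights are zero.

For the example of Section 3.2.1, an unseen input has fold $(-3,x_2,\dots,x_\ell)$. Equations (1) and (2) give
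$$F(-3,1,\dots,1)=2\binom{\ell-2}{\ell/2}\Big/\binom{\ell-2}{\ell/2-1}-1=1-\frac4\ell .$$

### A.3 Proof for Gradient Descent

*Proof of Theorem 2.* For a neuron $\theta=(a,v)$, define
$$\phi(\theta,x)=a\,\sigma(\langle v,\tilde x\rangle),\qquad H(\theta)=a\Phi(v),\qquad R(\theta)=\frac{2H(\theta)}{\gamma\|\theta\|^2}.$$
We have $\|\nabla\Phi\|\le L$, $\|\nabla H\|\le L\|\theta\|$ and $\langle\nabla H,\theta\rangle=2H$. By Lemma 9, $|R|\le1$, and $R=1$ exactly on $2^\ell$ rays. The maps $g_u(a,w,b)=(\chi(u)a,\,u\odot w,\,b)$ permute these rays transitively.

**Step 1: the infinite-width dynamics.** Let $\bar\theta^0\sim\mathcal N(0,\alpha^2\mathrm{Id})$, and define
$$f_k=\mathbb E\,\phi(\bar\theta^k,\cdot),\qquad\bar\theta^{k+1}=\bar\theta^k+\eta\,\mathbb E_{\mathcal D}\big[(\chi-f_k)(x)\nabla\phi(\bar\theta^k,x)\big].$$
Suppose that the law of $\bar\theta^k$ is invariant under the maps $g_u$ and under cyclic shifts of $w$. This holds for $k=0$. Then $f_k$ is shift-invariant and $f_k(u\odot x)=\chi(u)f_k(x)$. Shifts and periodic sign changes act transitively on the training set, so $f_k=\beta_k\chi$ there, with $\beta_k=\mathbb EH(\bar\theta^k)$. The update becomes
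$$\bar\theta^{k+1}=\bar\theta^k+\eta_k\nabla H(\bar\theta^k),\qquad\eta_k=\eta(1-\beta_k).\tag{5}$$
This map commutes with the symmetries. By induction, the invariance and (5) hold for all $k$.

**Step 2: near-optimal neurons are trapped.** We claim that for each $\varepsilon'>0$ there is $\delta\in(0,1)$ with the following property. Under (5) with step sizes in $[0,\delta]$, a neuron that reaches $R\ge1-\delta$ has $R\ge1-\varepsilon'$ from then on.

By symmetry, it suffices to work near the ray with $u=\mathbf 1$. Replacing $(a,\Phi)$ by $(\kappa a,\kappa\Phi)$, we may take $\kappa=1$. Write $v=qv^*+z$, with $v^*=(\mathbf 1,0)/\sqrt d$ and $z\perp v^*$. Consider the cone
$$\mathcal T=\{q>0,\ \ \|z\|\le\rho q,\ \ |a-q|\le(L/\gamma)\rho q\}.$$
For small $\rho$, every point of $\mathcal T$ has $R\ge1-\varepsilon'$, $q/2\le a\le3q/2$, and $w_i>0$ for all $i$. Also, $\langle v,\tilde x\rangle$ has the sign of $\langle v^*,\tilde x\rangle$ at every training input where the latter is nonzero. Together with Lemma 9, these facts give
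$$\langle\nabla\Phi(v),v^*\rangle=\Phi(v^*)=\gamma,\qquad-L\|z\|\le\langle\nabla\Phi(v),z\rangle=\Phi(v)-\gamma q\le0.$$
A step of size $t\le\rho^2\gamma/(3L^2)$ therefore yields
$$\begin{aligned}
q^+&=q+t\gamma a\ge(1+t\gamma/2)q,\\
\|z^+\|^2&\le(\rho^2+3t^2L^2)q^2\le(\rho q^+)^2,\\
|a^+-q^+|&\le(1-t\gamma)|a-q|+tL\|z\|\le(L/\gamma)\rho q^+.
\end{aligned}$$
So $\mathcal T$ is invariant. By compactness of the sphere, for small $\delta$ every neuron with $R\ge1-\delta$ lies in some $g_u\mathcal T$. The claim follows.

**Step 3: trapped neurons dominate.** Fix $\varepsilon'<1/6$ and the corresponding $\delta$. Let $Q_k=\mathbb E\|\bar\theta^k\|^2$ and $\tau_k=\sum_{i<k}\eta_i$. Let $P_k$ be the contribution to $Q_k$ of the neurons with $R<1-\delta$ at all times up to $k$.

Suppose that $\eta_0,\dots,\eta_{k-1}\in[0,2\eta]$. A step of size $t$ multiplies $\|\theta\|^2$ by a factor between $1+2t\gamma R$ and $1+2t\gamma R+t^2L^2$. By Step 2 with $\delta/8$ in place of $\varepsilon'$, a set of initial directions of probability $\pi_0>0$ keeps $R\ge1-\delta/8$. The initial norm is independent of the initial direction. So for small $\eta$,
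$$Q_k\ge\pi_0Q_0\,e^{2\gamma(1-\delta/4)\tau_k},\qquad P_k\le Q_0\,e^{2\gamma(1-\delta/2)\tau_k}.\tag{6}$$
Hence $P_k\le\varepsilon'Q_k+C_1Q_0$, with $C_1$ independent of $\alpha$, $\eta$ and $k$. Take $\alpha$ so small that $C_1Q_0\le\varepsilon'$. Then
$$\frac2\gamma\beta_k\ge(1-\varepsilon')(Q_k-P_k)-P_k\ge(1-3\varepsilon')Q_k-2\varepsilon'.\tag{7}$$
In particular $\beta_k\ge-1$. If also $\beta_k<1$, then $\eta_k\in[0,2\eta]$, and (7) gives $Q_k\le5/\gamma$. For small $\eta$ we then have
$$|\beta_{k+1}-\beta_k|\le2L^2\eta_kQ_k<1-\beta_k,$$
so $\beta_{k+1}<1$. Since $\beta_0=0$, these bounds hold for all $k$ by induction.

By (6), $\tau_k$ is bounded. Thus $\eta_k\to0$, that is, $\beta_k\to1$. By (7), we also have $\frac\gamma2Q_k-\beta_k\le8\varepsilon'$.

**Step 4: the learned function.** Let
$$\Delta(\theta)=\|\mathbb E_u\phi(g_u\theta,\cdot)-H(\theta)f^*\|_\infty.$$
This function is continuous and 2-homogeneous. By Lemma 9 and Definition 3, it vanishes where $R=1$. By compactness there is $C_2=C_2(\varepsilon,\ell,d)$ such that
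$$\Delta(\theta)\le\frac{\varepsilon\gamma}{20}\|\theta\|^2+C_2\Big(\frac\gamma2\|\theta\|^2-H(\theta)\Big).$$
By the invariance of the law of $\bar\theta^k$,
$$\|f_k-\beta_kf^*\|_\infty\le\mathbb E\Delta(\bar\theta^k)\le\varepsilon/4+8C_2\varepsilon'.$$
Choosing $\varepsilon'$ small, we obtain $\|f_k-f^*\|_\infty\le\varepsilon/2$ for all large $k$.

**Step 5: finite width.** The map (5) is piecewise linear, and its finitely many pieces are invertible when $2\eta L<1$. So $\bar\theta^k$ has a density, and almost surely $\langle\bar v^k,\tilde x\rangle\neq0$ at every training input.

Couple each neuron $\theta_j^k$ of the finite network with the solution $\bar\theta_j^k$ of (5) that has the same initial value. We show by induction on $k$ that
$$e_k=\frac1m\sum_j\|\theta_j^k-\bar\theta_j^k\|^2\to0$$
in probability as $m\to\infty$. We have $e_0=0$. If $e_k\to0$, then Cauchy–Schwarz and the law of large numbers give $f_{\rm NN}(x)\to f_k(x)$ at step $k$, for every $x$. For a training input $x$ and any $\zeta>0$,
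$$\|\nabla\phi(\theta,x)-\nabla\phi(\bar\theta,x)\|\le\Big(2L+\frac{L^2}\zeta\Big)\|\theta-\bar\theta\|+L\|\bar\theta\|\,\mathbb 1\{|\langle\bar v,\tilde x\rangle|\le\zeta\|\bar\theta\|\}.$$
Indeed, outside the last event the two values of $\sigma'$ can differ only if $L\|\theta-\bar\theta\|\ge\zeta\|\bar\theta\|$. We average the square of this bound over $j$, let $m\to\infty$, and then let $\zeta\to0$. This gives $e_{k+1}\to0$, and the theorem follows from Step 4. ∎

### A.4 Proofs for the Length Generalization Theorems

Let $x\in\{\pm1\}^d$ be uniform and $y=y(x)$. In both theorems all $y_r$ are odd. Since $\ell$ is even, $\prod_r\sin(\pi y_r/2)=\chi(x)$. Put
$$A(\xi)=\prod_r\sin(\xi y_r),\qquad B(\xi)=\prod_r\cos(\xi y_r).$$
The linear part of $\sigma$ is uncorrelated with $\chi$. So by (4), $F(y)$ is a fixed multiple of $\int_{\mathbb R}A(\xi)\xi^{-2}d\xi$. The function $A$ is even and $\pi$-periodic, and $\sum_{k\in\mathbb Z}(\xi+k\pi)^{-2}=\sin^{-2}\xi$. Also $A(\pi/2-\xi)=\chi(x)B(\xi)$. Normalizing by $F(\mathbf 1)=1$, we obtain
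$$I_\ell\,f^*(x)=\chi(x)S+Z,\qquad S=\int_0^{\pi/4}\frac{B(\xi)}{\cos^2\xi}\,d\xi,\qquad Z=\int_0^{\pi/4}\frac{A(\xi)}{\sin^2\xi}\,d\xi,\tag{8}$$
where $I_\ell=\int_0^{\pi/2}\sin^{\ell-2}\xi\,d\xi\in(0,2)$.

Let $M=\max_r|y_r|$. We have $B\ge0$ on $[0,\pi/(2M)]$, and $B\ge1-\xi^2\|y\|^2/2\ge1/2$ on $[0,1/\|y\|]$. Hence
$$S\ge\frac1{2\|y\|}-2\int_{\pi/(2M)}^{\pi/4}|B|.\tag{9}$$
From now on $\xi\in[0,\pi/4]$, and integrals over empty ranges are zero.

Let $n_r\in\{N,N+1\}$ be the size of residue class $r$, and let $\mu_r=p(n_r-1)$. The $y_r$ are independent, and $y_r+\mu_r$ is a sum of $n_r$ uniform signs. With $\rho_r=\cos^{n_r}(2\xi)\in[0,e^{-2N\xi^2}]$,
$$\mathbb E\sin^2(\xi y_r)=\frac{1+\rho_r}2-\rho_r\cos^2(\mu_r\xi),\qquad\mathbb E\cos^2(\xi y_r)=\frac{1+\rho_r}2-\rho_r\sin^2(\mu_r\xi).\tag{10}$$
By independence and Cauchy–Schwarz,
$$\mathbb E|A(\xi)|,\ \mathbb E|B(\xi)|\le\Big(\frac{1+e^{-2N\xi^2}}2\Big)^{\ell/2}\le\exp\Big(-\frac\ell4\min\big(N\xi^2,\tfrac12\big)\Big).\tag{11}$$

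*Proof of Theorem 3.* (i) We may assume that $\ell$ is large. By the inequalities of Chebyshev and Hoeffding, $\|y\|^2\le4d$ and $M\le\sqrt N\,\ell^{1/4}$ with probability $1-O(1/\ell)$. On this event, (8) and (9) give
$$I_\ell\,\chi(x)f^*(x)\ge\frac1{4\sqrt d}-2\int_{\xi_0}^{\pi/4}|B|-|Z|,\qquad\xi_0=N^{-1/2}\ell^{-1/4}.$$
Splitting the integral at $\sqrt{\ell/N}$ and using (11),
$$\mathbb E\int_{\xi_0}^{\pi/4}|B|\le\sqrt{\ell/N}\,e^{-\sqrt\ell/4}+O(2^{-\ell/2}).$$
Here $\mu_r=0$, so (10) gives $\mathbb E\sin^2(\xi y_r)\le\min(\frac12,N\xi^2)$. We use this bound for two factors of $A$, and the bound $\frac12$ for the others:
$$\mathbb E|Z|\le2^{1-\ell/2}\int_0^{\pi/4}\frac{\min(1,N\xi^2)}{\sin^2\xi}\,d\xi=O(\sqrt N\,2^{-\ell/2}).$$
By Markov's inequality, the two error terms sum to more than $1/(8\sqrt d)$ with probability $O(\ell e^{-\sqrt\ell/4}+\sqrt{dN}\,2^{-\ell/2})$. Since $\sqrt{dN}=d/\sqrt\ell$, this proves (i).

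(ii) For every $g$,
$$\mathrm{Acc}(g)\le\tfrac12+\tfrac12\mathbb E[\chi\operatorname{sgn}g].\tag{12}$$
Fix the bits outside the first residue class. As a function of $y_1$, $F$ is piecewise linear with at most $2^\ell$ breakpoints. So $\operatorname{sgn}f^*$ is a combination, with bounded coefficients, of $O(2^\ell)$ half-space indicators in the remaining $N$ bits. Lemma 7 completes the proof. ∎

*Proof of Theorem 4.* Fix $\delta\in(0,1/3]$ with $(1-\delta)^3\ge1-\varepsilon$ and $(1+\delta)^2<1+\varepsilon/2$. Implicit constants may depend on $\delta$ and $\varepsilon$. Let $\Lambda=1/(N\sqrt\ell)$.

**A refined estimate.** At least half of the $\mu_r$ share one value $\mu\in\{N-1,N\}$. For $\xi\le\delta/\sqrt N$, we have $\rho_r\ge1-2n_r\xi^2\ge\frac12$ and
$$\frac{1+\rho_r}2\le e^{-N\xi^2}\cosh(N\xi^2)\le e^{-(1-\delta)N\xi^2}.$$
So in this range (10) gives
$$\mathbb E|A(\xi)|\le\exp\Big(-\frac{1-\delta}2\,\ell N\xi^2-\frac\ell8\cos^2(\mu\xi)\Big).\tag{13}$$
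The same bound holds for $B$, with $\sin^2$ in place of $\cos^2$. For $\xi\ge\delta/\sqrt N$, both expectations are at most $e^{-\delta^2\ell/4}$ by (11).

If $N\ge2$, the functions $e^{-\ell\cos^2(\mu\xi)/8}$ and $e^{-\ell\sin^2(\mu\xi)/8}$ have integral $O(\Lambda)$ over any interval of length $1/N$. Summing over such intervals gives, for $t\ge0$,
$$\mathbb E\int_{t/N}^{\pi/4}\big(|A|+|B|\big)\le O(\Lambda)\big(1+\sqrt{N/\ell}\big)\,e^{-(1-\delta)\ell t^2/(2N)}+2e^{-\delta^2\ell/4}.\tag{14}$$
For $N=1$ we only use (14) with $t\ge1/2$, where it follows from (11).

**Below the threshold.** Here $N\le(1-\varepsilon)\frac{\pi^2}{16}\frac\ell{\ln\ell}$. We always have $M\le3N$. So (9), and (14) with $t=\pi/6$, give $S\ge\Lambda/7$ with probability $1-o(1)$.

It remains to show that $\mathbb E|Z|=o(\Lambda)$. On $[0,1/(4N)]$, the integrand of $Z$ is $O(N^2(3/4)^\ell)$. Beyond this interval, $\sin^{-2}\xi=O(N^2)$. Let $t=(1-\delta)\pi/2$. For $\xi\le t/N$ we have $\cos^2(\mu\xi)\ge\cos^2t>0$, so $\mathbb E|A(\xi)|=e^{-\Omega(\ell)}$ by (11) and (13). Applying (14) to the remaining range,
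$$\mathbb E|Z|\le O(\Lambda N^2)\exp\Big(-\frac{(1-\delta)^3\pi^2\ell}{8N}\Big)+e^{-\Omega(\ell)}=O(\Lambda N^2/\ell^2)=o(\Lambda).$$
By (8), $\chi(x)f^*(x)>0$ with probability $1-o(1)$.

**Above the threshold.** For large $\ell$, we have $N\ge(1+\varepsilon/2)\frac{\pi^2}{16}\frac\ell{\ln\ell}$. We show that $f^*(x)>0$ with probability $1-o(1)$, which implies $\mathrm{Acc}(f^*)\to1/2$.

Write $y_r=-(N+e_r)$, so that $\mathbb Ee_r^2=N+1$. By the inequalities of Chebyshev and Hoeffding, with probability $1-o(1)$,
$$\|e\|^2\le(1+\delta)N\ell,\qquad\max_r|e_r|\le\sqrt N\ln\ell.$$
We work on this event. The function $F$ is $(1/c)$-Lipschitz, and $F(-N\mathbf 1)=N$. So $f^*(x)\ge N-O(\ell\sqrt N)$, which settles the case $N>\ell^3$. Assume from now on that $N\le\ell^3$.

For $|\xi-\pi/(2N)|\le\Lambda$, write
$$A(\xi)=\prod_r\cos\big(N\xi-\tfrac\pi2+\xi e_r\big).$$
The arguments are uniformly $o(1)$, and their Euclidean norm is at most $1+\xi\|e\|$. Therefore
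$$A(\xi)\ge\Omega(1)\exp\Big(-\frac{(1+\delta)^2\pi^2\ell}{8N}\Big)\ge\Omega(\ell^{-2+\delta'})$$
for some fixed $\delta'>0$. This interval contributes $\Omega(\Lambda(N/\ell)^2\ell^{\delta'})$ to $Z$.

Next we bound the negative part of the integrand of $Z$. If $A(\xi)<0$, then a positive multiple of $\pi$ lies between two of the numbers $\xi(N+e_r)$. In particular $\xi\ge1/N$, so $\sin^{-2}\xi=O(N^2)$. If also $\xi\le1/(4\sqrt N\ln\ell)$, all these numbers are within $1/2$ of that multiple, and $|A(\xi)|\le2^{-\ell}$. For larger $\xi$, (11) gives $\mathbb E|A(\xi)|\le e^{-\ell/(64\ln^2\ell)}$. So the negative part contributes $\ell^{-\omega(1)}$, with probability $1-o(1)$.

Finally, (14) with $t=0$ gives $\mathbb E|S|=O(\Lambda(1+\sqrt{N/\ell}))$. Since $N/\ell=\Omega(1/\ln\ell)$, this is $o(\Lambda(N/\ell)^2\ell^{\delta'})$. Hence $Z>|S|$ with probability $1-o(1)$, and (8) concludes. ∎

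### A.5 Proof for the Min-Degree Interpolator and Kernels

*Proof of Proposition 5.* Each window contains exactly one of the positions $\ell,2\ell,\dots,N\ell$. After fixing all other bits, a local function is therefore affine in these $N$ bits. Its sign is a difference of two half-space indicators, so Lemma 7 and (12) give the bound.

Suppose that $\hat f_{\rm MD}(T)\ne0$ for a set $T$ contained in no window. The polynomial $\prod_{i\in T}(1-x_i)$ vanishes on the seen domain. Subtracting a multiple of it cancels the coefficient of $T$, and otherwise changes only coefficients of lower degree. This lowers the degree-profile, a contradiction. So $f_{\rm MD}$ is local.

With blank padding, $\langle x,x'\rangle$ depends only on the bits of $x$ in the window of $x'$. Since $\|x\|$ is constant on the cube, the kernel predictor is local. ∎

### A.6 Proof for the Offset-Curriculum

*Proof of Theorem 6.* Let $u_j$ be the first $\ell$ initial weights of neuron $j$. By Lemma 8(b), step 2 of the algorithm sets $a_j=\kappa\chi(u_j)$. The neurons then evolve independently.

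Fix one neuron and replace its weights $w$ by $u_j\odot w$. Its first $\ell$ weights now start at 1. In stage $n$, its update is
$$v\leftarrow(1-\eta)v+\eta\nabla\Psi_n(v),\qquad\Psi_n(v)=\operatorname{avg}_{W\subseteq[n]}\psi(w_W,b).$$
Number the steps consecutively across stages, and set $\tau_k=(1-\eta)^{-k}$ and $V_k=\tau_kv_k$. Since $\nabla\Psi_n$ is invariant under positive scaling,
$$V_{k+1}=V_k+(\tau_{k+1}-\tau_k)\nabla\Psi_n(V_k).$$
Let $V(\tau)$ be the linear interpolation of these points. Its coordinates beyond $n$ still equal $\pm1$.

**A reference path.** We define a path $\bar V(\tau)$, $\tau\ge1$, with zero bias. In stage $n$, its first $n$ weights are $(h,\dots,h,z)$ with $0\le z\le h$, and its other weights are zero. It starts with $h=z=1$, and each later stage starts with $z=0$. Its velocity is
$$G=\begin{cases}\dfrac c{n-\ell+1}\Big(\dfrac{n-\ell}{n-1},\dots,\dfrac{n-\ell}{n-1},\,1\Big)&\text{while }z<h,\\[10pt]\dfrac cn\,(1,\dots,1)&\text{once }z=h.\end{cases}$$

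Let $\mathcal C_n$ be the convex cone of all $v$ with $(w_W,b)\in\mathcal C$ for every window $W\subseteq[n]$. It contains the reference path, and $\Psi_n$ is concave on it. By Lemma 8(c) and (3), $\Psi_n(v)\le\langle G,w_{[n]}\rangle$ on $\mathcal C_n$, for both values of $G$. For the first value, we apply (3) on $[n-1]$ and bound the last window by $cw_n$. By Lemma 8(b), equality holds at $\bar V$. So the velocity is a supergradient of $\Psi_n$ at $\bar V$.

The weights of $\bar V$ sum to $\ell+c(\tau-1)$, which lies in $[c\tau,\ell\tau]$. In particular $h\ge c\tau/d$. In stage $n>\ell$, the weight $z$ reaches $h$ when this sum has grown by the factor $n/(\ell-1)\le d$. Each stage multiplies $\tau$ by at least $e^{\eta K}\ge d\ell/c$. So every stage ends with $z=h$.

**Tracking the reference path.** In stage $n$, let $\mathcal E$ be the Euclidean distance between $V$ and $\bar V$, measured on the bias and the first $n$ weights. It starts at 0, and $\mathcal E^2$ jumps by 1 at each new stage. We use the standard monotonicity argument for subgradient flows. If $V_k\in\mathcal C_n$, then for $\tau\in(\tau_k,\tau_{k+1})$ concavity gives
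$$\langle\nabla\Psi_n(V_k)-G,\ V_k-\bar V(\tau)\rangle\le0.$$
Both supergradients have norm at most $L$, and $\tau-\tau_k\le\eta\tau$. Therefore
$$\frac{d\mathcal E^2}{d\tau}\le2\langle\nabla\Psi_n(V_k)-G,\ V(\tau)-V_k\rangle\le4L^2\eta\tau.$$
As long as the iterates stay in their cones, we get $\mathcal E^2\le(n-\ell)+2L^2\eta\tau^2$. Since $\tau\ge e^{\eta K}$ when $n>\ell$,
$$\frac{\mathcal E}h\le\zeta:=\frac dc\Big(\sqrt d\,e^{-\eta K}+2L\sqrt\eta\Big).$$
For large $C$, our assumptions give $\zeta\sqrt{d+1}/c\le\varepsilon/2$, and in particular $L\zeta<1$. On every window, the iterate $V=(w,b)$ then satisfies
$$\|w_W-h\mathbf 1\|_1+|b|\le h+L\zeta h<2h.$$
By induction, the iterates never leave their cones.

**The output.** The final values of $h$ and $\tau$ are the same for all neurons. Put $\beta=ch/\tau$. Undoing the sign changes, we obtain for every $x\in\{0,\pm1\}^d$
$$\Big|\frac{f_{\rm NN}(x)}\beta-\frac1m\sum_j\frac\kappa c\,\chi(u_j)\,\sigma(\langle u_j,y(x)\rangle)\Big|\le\frac{\zeta\sqrt{d+1}}c\le\frac\varepsilon2.$$
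The summands are independent, have mean $f^*(x)$, and are bounded by $d/c\le3d^{3/2}$. Hoeffding's inequality and a union bound over the $3^d$ inputs complete the proof. ∎
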